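# Off-the-grid prediction for linear combinations of non-smooth translated features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear combination of $s$ translates of a known feature $h$ is observed in Gaussian noise. For features of class $\mathcal C^3$, Butucea, Delmas, Dutfoy and Hardy proved that the $\ell_1$-penalized off-the-grid estimator with tuning parameter $\kappa$ has a squared prediction error of order at most $s\kappa^2$. We prove a bound for the same estimator which contains theirs, allows a smaller $\kappa$, holds with higher probability, and applies to features with jumps, kinks, cusps or unbounded singularities. Roughness costs one additional term, which is at most logarithmic in the signal-to-noise ratio.

Next, we show that this result is sharp. For integrable features observed on the real line, the bound $s\kappa^2$ holds uniformly in the linear coefficients if and only if $h$ belongs to the Sobolev space $H^2$. For features of regularity $\alpha<2$ we find the exact order of the risk, and the logarithm is present. At the critical regularity it becomes an iterated logarithm.

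**MSC2020:** Primary 62G05; secondary 62G08.

**Keywords:** Non-smooth features, off-the-grid methods, prediction bounds, spikes deconvolution.

## 1. Introduction

Many recorded signals are superpositions of shifted copies of one known profile, and this profile is often not smooth. A fluorescence trace rises abruptly after each neuronal spike and then decays exponentially. A motion blur has the shape of a box, and the slit function of a spectrometer may be a triangle.

Off-the-grid estimators make sense for all these profiles. Their analysis, however, relies on Taylor expansions of the features and so requires several derivatives. We determine how much smoothness is really needed, and what the prediction error is when this smoothness is lacking.

### 1.1. Model

Let $H=L^2(\lambda_T)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The dictionary $(\phi_T(\theta),\ \theta\in\Theta_T)$ consists of the translates of a feature of scale $\sigma_T$, normalized in $H$. The set $\Theta_T$ is a compact interval of $\mathbb R$ or of the torus, with length $|\Theta_T|$, and we set $N=|\Theta_T|/\sigma_T$. The main case for us is
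$$
H=L^2(\mathbb R),\qquad \phi_T(\theta)=\sigma_T^{-1/2}\,h\big((\theta-\cdot)/\sigma_T\big),\qquad h \text{ real-valued},\quad \|h\|=1. \tag{1}
$$
We observe $y=f+w$, where $f\in H$ is equal or close to
$$
f^\star=\sum_{k=1}^s\beta_k^\star\,\phi_T(\theta_k^\star),\qquad s\ge1,\quad \beta_k^\star\ne0,\quad\theta^\star_k\in\Theta_T .
$$

**Assumption 1.1 (Admissible noise).** The map $g\mapsto\langle w,g\rangle$ is a linear centered Gaussian process on $H$, and $\operatorname{Var}\langle w,g\rangle\le\varepsilon^2\|g\|^2$ for some $\varepsilon>0$ and all $g\in H$.

In the notation of [4], $\varepsilon=\overline\sigma\sqrt{\Delta_T}$. We do not require $w\in H$, so white noise is allowed. For $K\ge s$ and $\kappa>0$, let $(\hat\beta,\hat\vartheta)$ be a measurable minimizer over $\mathbb R^K\times\Theta_T^K$ of
$$
\frac12\Big\|\sum_{j}\beta_j\phi_T(\theta_j)\Big\|^2-\sum_j\beta_j\langle y,\phi_T(\theta_j)\rangle+\kappa\|\beta\|_{\ell_1}, \tag{2}
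$$
and set $\hat f=\sum_j\hat\beta_j\phi_T(\hat\theta_j)$. When $y\in H$, this is the penalized least squares estimator of [4].

### 1.2. Previous work

Problem (2) is the version with $K$ atoms of the BLasso of De Castro and Gamboa [9]. Its analysis by certificate functions was developed in [7, 11, 17]. Fast prediction rates were obtained for complex exponentials in [19, 3], and for general smooth dictionaries in [5].

The closest result is Theorem 3.5 of Butucea, Delmas, Dutfoy and Hardy [4]. It assumes that $f=f^\star$, that the feature is of class $\mathcal C^3$, that its correlation kernel is close to a function $F$ of class $\mathcal C^6$, and that the locations are separated. It states that for $\tau>1$ and $\kappa\ge\mathcal C_1\varepsilon\sqrt{\log\tau}$,
$$
\begin{gathered}
\|\hat f-f^\star\|\le\mathcal C_0\sqrt s\,\kappa\quad\text{and}\quad\big|\|\hat\beta\|_{\ell_1}-\|\beta^\star\|_{\ell_1}\big|\le\mathcal C_3\,s\kappa\\
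\text{with probability at least }1-\mathcal C_2\Big(\frac N{\tau\sqrt{\log\tau}}\vee\frac1\tau\Big).
\end{gathered} \tag{3}
$$
The constants depend neither on $\beta^\star$ nor on $K$.

De Castro, Gribonval and Jouvin [10] later showed that certificates can be built from a band-limited pivot kernel instead of the kernel of the model. We use this idea in Lemma 6.1. For complex exponentials, Ostrovskii [15] removed the separation condition with a different estimator, at the price of logarithmic factors.

For non-smooth features, the fast rates we know of concern trend filtering, that is, integer truncated powers on a grid [12, 14]. They contain logarithmic factors, and their proofs use the fact that the dictionary is inverted by a difference operator. We know of no fast rate for (2) with a general non-smooth feature, and of no necessary smoothness condition for (3).

### 1.3. Description of the results

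Theorem 3.1 gives one prediction bound in three settings. Under the assumptions of [4], it implies (3). It also shows that $\kappa$ may be of order $\varepsilon\sqrt{\log(e+N/s)}$, with a probability of failure $e^{-s\kappa^2/\varepsilon^2}$. For the Lasso, the analogous gains are due to [2]. In model (1), the same bound holds for every integrable $h\in H^2$, with a separation that does not depend on $s$. Finally, it holds without any differentiability, with an additional term of order at most $\varepsilon^2\sum_k\log(e+|\beta_k^\star|/\varepsilon)$.

Theorem 4.1 shows that (3) fails for every $h\notin H^2$. Theorem 4.3 shows that the additional term has the right order for features of a given regularity.

The proof of the upper bound does not try to show that the noise is well behaved with high probability, which is false for rough features. It shows that the noise is well behaved on an event of small but controlled probability, and concludes by Gaussian concentration. This is inspired by Chandrasekaran, Recht, Parrilo and Willsky [8], who bound the Gaussian width of a tangent cone of a vertex-transitive polytope through the volume of the normal cone. Here the symmetry is translation invariance, and the counting of vertices is replaced by an Alexandrov–Bakelman–Pucci argument [6].

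### 1.4. Roadmap of the paper

Section 2 lists examples. The upper bound is stated in Section 3 and the lower bounds in Section 4. Section 5 applies them to the examples. The proofs of the theorems are in Section 6.

## 2. Specific models covered by the general model

### 2.1. Examples of feature functions

Up to normalization, we have in mind the box $\mathbf 1_{[0,1]}$, the triangle $(1-|t|)_+$, the Laplace feature $e^{-|t|}$, and the Gamma features $t^\nu e^{-t}\mathbf 1_{\{t>0\}}$ with $\nu>-1/2$. The first three are not of class $\mathcal C^3$, and neither are the Gamma features with $\nu\le3$.

### 2.2. Examples of noise processes

*White noise* is the case of equality in Assumption 1.1. *Truncated white noise* is $w=\varepsilon\sum_{i\le n}G_i\psi_i$, where $(\psi_i)$ is an orthonormal basis of $H$ and the $G_i$ are independent standard Gaussian variables. It is also admissible in the sense of [4].

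## 3. Assumptions and prediction bounds

### 3.1. Regularity of the features

Let $\nabla_u^2g=g(\cdot+u)+g(\cdot-u)-2g$. In model (1), we measure the roughness of $h$ by
$$
D(u)=\frac{\|\nabla_u^2h\|}{u^2}=\Big(\frac1{2\pi}\int\frac{16\sin^4(\omega u/2)}{u^4}\,|\hat h(\omega)|^2\,d\omega\Big)^{1/2},\qquad 0<u\le1, \tag{4}
$$
where $\hat h$ is the Fourier transform of $h$. We always have $0<D(u)\le4u^{-2}$. If $h\in H^2$, that is $h''\in L^2$, then $D\le\|h''\|$. Otherwise $D(u)\to\infty$ as $u\to0$, by Fatou's lemma.

**Assumption 3.1 (Spectrum).** On some non-empty open interval, $|\hat h|$ is a.e. bounded below by a positive constant.

This holds for every integrable $h$, since $\hat h$ is then continuous. It also holds for the Shannon feature $\sin(\pi t)/(\pi t)$.

**Assumption 3.2 (Rough features).** For some $a\in(0,1]$ we have $\sup_{u\neq0}|u|^{-a}\|h(\cdot+u)-h\|<\infty$. Moreover $h=h_1+h_2$, where $h_1$ has compact support and $h_2\in W^{3,1}(\mathbb R)$, that is, $h_2$ and its first three weak derivatives are integrable.

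On a compact set, the number and the nature of the singularities are thus limited only by the Hölder condition in $L^2$. Such a feature is integrable, so it satisfies Assumption 3.1.

### 3.2. Main assumption

**Assumption 3.3.** One of the following holds.

- **(A)** The dictionary and the set $\{\theta_1^\star,\dots,\theta_s^\star\}$ satisfy [4, Assumption 3.4], with a function $F$ and a radius $r$. The measure $\lambda_T$ is arbitrary.
- **(B)** The model is (1), $h\in H^2$, and Assumption 3.1 holds.
- **(C)** The model is (1), and Assumption 3.2 holds.

In settings (B) and (C) we also require $|\theta_k^\star-\theta_l^\star|\ge\Sigma\,\sigma_T$ for $k\ne l$. The constant $\Sigma$ depends only on $h$ and is chosen in Section 6.2.

The consequences of (A) that we use are listed in Section 6.2. We set $\Lambda=0$ in settings (A) and (B). In setting (C), we set
$$
\Lambda(b)=\log\Big(1+D\big((1+b)^{-2/a}\big)\Big)\ \le\ \log 5+\frac4a\log(1+b),\qquad b\ge0. \tag{5}
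$$

### 3.3. Prediction error bound

**Theorem 3.1.** *Suppose that Assumptions 1.1 and 3.3 hold. There exist finite constants $C_0,C_1\ge1$, depending only on $(F,r)$ in setting (A), on $h$ in setting (B) and on $(h,a)$ in setting (C), with the following property. Let $K\ge s$, $x>0$ and*
$$
\kappa\ge C_1\,\varepsilon\sqrt{\log(e+N/s)}. \tag{6}
$$
*Then, with probability at least $1-e^{-x}$,*
$$
\|\hat f-f^\star\|^2+\kappa\,\big|\|\hat\beta\|_{\ell_1}-\|\beta^\star\|_{\ell_1}\big|
\le C_0\Big(s\kappa^2+\varepsilon^2\sum_{k=1}^s\Lambda\big(|\beta_k^\star|/\varepsilon\big)+\varepsilon^2x+\|f-f^\star\|^2\Big). \tag{7}
$$

The proof is in Section 6.4.

**Corollary 3.2.** *Let $f=f^\star$. Statement (3) holds in settings (A) and (B). In setting (C), it holds whenever $\tau\ge\max_k|\beta_k^\star|/\varepsilon$.*

*Proof.* Take $\mathcal C_2=e$. Then (3) is empty unless $\tau>e$ and $\tau^2>N$, in which case $\log(e+N)\le3\log\tau$. So (6) holds if $\mathcal C_1=\sqrt3\,C_1$. Apply (7) with $x=\log\tau$, and use (5). ∎

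**Remark 3.3 (On the tuning parameter).** In settings (A) and (B), with $f=f^\star$ and equality in (6), the risk is of order at most $\varepsilon^2s\log(e+N/s)$. No estimator does better in general. Indeed, the integer translates of the Shannon feature are orthonormal. For this feature the model therefore contains the estimation of an $s$-sparse Gaussian mean in a dimension of order $N$, whose minimax risk has this order (see [2]).

**Remark 3.4 (On the separation).** The separation in [4] is defined through sums of absolute values of $F$ and of its derivatives, and it may grow with $s$. In settings (B) and (C) it does not.

## 4. Sharpness of the prediction bound

In this section the model is (1) and $f=f^\star$.

### 4.1. The necessary smoothness

**Theorem 4.1.** *Let $h\notin H^2$, let $\theta^\star$ be an interior point of $\Theta_T$, and let $f^\star=b\,\phi_T(\theta^\star)$. Let $w$ be the truncated white noise with $n$ terms, in any fixed orthonormal basis. Then, for all $\varepsilon,\kappa,R>0$,*
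$$
\lim_{n\to\infty}\ \liminf_{b\to\infty}\ \liminf_{K\to\infty}\ \mathbb P\big(\|\hat f-f^\star\|>R\big)=1 .
$$

The proof is in Section 6.5.

**Corollary 4.2.** *Let $h$ satisfy Assumption 3.1. The following are equivalent.*

1. *There are constants $\Sigma,\mathcal C_0,\dots,\mathcal C_3$, depending only on $h$, such that (3) holds for every admissible noise with values in $H$, every $K\ge s$, and every signal whose locations are $\Sigma\sigma_T$-separated.*
2. *The feature $h$ belongs to $H^2$.*

*Proof.* The second statement implies the first by Corollary 3.2. Conversely, fix $\Theta_T$, $\sigma_T$ and $\varepsilon$, and take $\tau$ so large that the probability in (3) exceeds $1/2$. If $h\notin H^2$, Theorem 4.1 with $\kappa=\mathcal C_1\varepsilon\sqrt{\log\tau}$ and $R=\mathcal C_0\kappa$ contradicts (3). ∎

### 4.2. Exact rates for rough features

We write $\asymp$ for equality up to positive factors that depend only on $h$.

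**Theorem 4.3.** *Consider setting (C) with white noise. Assume that $|\beta^\star_k|=b\ge\kappa$ and $[\theta_k^\star-\sigma_T,\theta_k^\star+\sigma_T]\subset\Theta_T$ for all $k$. Assume that one of the following holds on $(0,1]$.*

1. *$D(u)\asymp u^{\alpha-2}$ for some $\alpha\in(0,2)$. In this case set $\ell=\log(b/\varepsilon)$.*
2. *$D(u)\asymp\sqrt{\log(e/u)}$. In this case set $\ell=\log\log(b/\varepsilon)$.*

*There is a constant $C_2$, depending only on $h$, such that if $\kappa\ge C_2\,\varepsilon\sqrt{\log(e+N/s)}$ and $K\ge C_2\,s\ell$, then*
$$
\mathbb E\|\hat f-f^\star\|^2\asymp s\,(\kappa^2+\varepsilon^2\ell).
$$

The proof is in Section 6.6. Both theorems of this section are lower bounds for the estimator (2), not minimax lower bounds.

## 5. Non-smooth spikes deconvolution

### 5.1. Continuous observations

All the features of Section 2.1 satisfy Assumption 3.2. The order of $D$ follows from (4). For instance, for the Gamma features $|\hat h(\omega)|^2$ is proportional to $(1+\omega^2)^{-\nu-1}$. Under the conditions of Theorem 4.3 on the signal, on $\kappa$ and on $K$, we obtain the following risks in white noise.

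| Feature | Order of $D(u)$ | Order of the risk |
|---|---|---|
| Box | $u^{-3/2}$ | $s\kappa^2+s\varepsilon^2\log(b/\varepsilon)$ |
| Triangle, Laplace | $u^{-1/2}$ | $s\kappa^2+s\varepsilon^2\log(b/\varepsilon)$ |
| Gamma, $\nu<3/2$ | $u^{\nu-3/2}$ | $s\kappa^2+s\varepsilon^2\log(b/\varepsilon)$ |
| Gamma, $\nu=3/2$ | $\sqrt{\log(e/u)}$ | $s\kappa^2+s\varepsilon^2\log\log(b/\varepsilon)$ |
| Gamma, $\nu>3/2$ | $1$ | at most $s\kappa^2$ |

### 5.2. Observations on a regular grid

Smooth features observed on a grid are treated in setting (A). Rough features can be handled by interpolating the data.

Let $h$ and $f^\star$ be as in setting (C), and let $h$ have finite total variation $V$. Suppose that $y_j=f^\star(t_j)+\overline\sigma G_j$ is observed on a regular grid of $[-a_T,a_T]$ with step $\Delta_T\le\sigma_T$. Apply (2) in $L^2(\mathbb R)$ to the step function $\sum_jy_j\mathbf 1_{(t_j-\Delta_T,t_j]}$, whose mean we call $f$. By the Cauchy–Schwarz inequality, Assumption 1.1 holds with $\varepsilon^2=\overline\sigma^2\Delta_T$.

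Let $V_{jk}$ be the variation of $\phi_T(\theta_k^\star)$ on the $j$-th cell. On that cell, $|f-f^\star|\le\sum_kV_{jk}|\beta_k^\star|$. All row and column sums of $(V_{jk})$ are at most $V\sigma_T^{-1/2}$. By Schur's test, (7) holds with
$$
\|f-f^\star\|^2\le V^2\,\frac{\Delta_T}{\sigma_T}\,\|\beta^\star\|_{\ell_2}^2+\int_{|t|>a_T}f^\star(t)^2\,dt .
$$
For a fixed signal, the first term is of order $\Delta_T$, like $\varepsilon^2$.

## 6. Technical proofs

### 6.1. Notation and Gaussian tools

Dividing $y$, $\beta^\star$ and $\kappa$ by $\varepsilon$, we assume that $\varepsilon=1$. In model (1), a dilation reduces to $\sigma_T=1$, and we set $r=1$. In setting (A), we parameterize the curve $\theta\mapsto\phi_T(\theta)$ by arc length, which does not change $\hat f$ or $\hat\beta$.

We write $\phi$ for $\phi_T$ and $\theta_k$ for $\theta_k^\star$. We set
$$
v_k=\operatorname{sgn}\beta^\star_k,\qquad I_k=\{\theta\in\Theta_T:|\theta-\theta_k|\le r\},\qquad \eta_q(\theta)=\langle q,\phi(\theta)\rangle\quad(q\in H).
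$$
The letters $c$ and $C$ denote positive constants with the dependence allowed in Theorem 3.1.

The letter $\mu$ denotes a finitely supported signed measure on $\Theta_T$, and $|\mu|$ is its total variation norm. Let $\mu^\star=\sum_k\beta_k^\star\delta_{\theta_k}$ and $\hat\mu=\sum_j\hat\beta_j\delta_{\hat\theta_j}$, and set
$$
e_\mu=\int\phi\,d(\mu-\mu^\star),\qquad d_\mu=|\mu|-|\mu^\star|,\qquad
\mathcal G(\mu)=\langle w+f-f^\star,e_\mu\rangle-\tfrac12\|e_\mu\|^2-\kappa d_\mu .
$$
Merging equal locations changes only the penalty in (2), so $|\hat\mu|=\|\hat\beta\|_{\ell_1}$. The measure $\hat\mu$ maximizes $\mathcal G$ among measures with at most $K$ atoms. We write $e=e_{\hat\mu}=\hat f-f^\star$ and $d=d_{\hat\mu}$.

A minimizer of (2) clearly exists if $w\in H$. It also exists under Assumption 3.3. There $\phi$ is Hölder continuous, so $\langle w,\phi(\cdot)\rangle$ has a continuous version, which we always use. Its orthogonal series converges uniformly a.s., so it lies within $\kappa/2$ of some $\eta_q$. Hence (2) is continuous and coercive.

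We use three facts about a countable jointly Gaussian family $(X_i)$ and its supremum $S$. Each follows from the finite case by monotone convergence.

- **(G1)** Suppose that all variances are at most $1$. If $\mathbb P(S\le t)\ge e^{-l}$, then $\mathbb ES\le t+\sqrt{2l}$. If $\mathbb ES<\infty$, then $\mathbb P(S>\mathbb ES+\sqrt{2x})\le e^{-x}$. These are the two sides of Gaussian concentration [13].
- **(G2)** If the means are fixed and the covariance increases as a quadratic form, then $\mathbb ES$ does not decrease. This follows by adding an independent centered Gaussian vector and using Jensen's inequality.
- **(G3)** If the family is centered, an intersection of events of the form $\{\sup_{i\in J}|X_i|\le m\}$ has probability at least the product of their probabilities. This is Royen's Gaussian correlation inequality [18].

### 6.2. Certificates

**Lemma 6.1.** *Under Assumption 3.3, the sets $I_k$ are disjoint, and there is a constant $A\ge1$ with the following property. For all $(x_k),(x'_k)\in[-1,1]^s$ there is $q\in H$ such that $\eta_q$ is of class $\mathcal C^2$ and*
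$$
\|q\|\le A\sqrt s,\qquad\eta_q(\theta_k)=x_k,\qquad\eta_q'(\theta_k)=x_k',\qquad|\eta_q|\vee|\eta_q''|\le A\ \text{ on }\Theta_T .
$$
*Moreover, the element $p$ obtained for $x_k=v_k$ and $x_k'=0$ satisfies*
$$
|\eta_p(\theta)|\le1-A^{-1}\min\big(r,\min_k|\theta-\theta_k|\big)^2\quad\text{on }\Theta_T. \tag{8}
$$

*Proof.* **Setting (A).** In arc length, the covariant derivatives of [4] are ordinary derivatives. Let $L_4$, $L_6$ and $g_\infty$ be the constants attached to $F$ in [4]. Points (iii) and (iv) of [4, Assumption 3.4] give the following facts.

- On $\Theta_T$ we have $\|\phi'\|=1$, $\|\phi''\|^2\le L_4+1/2$ and $\|\phi'''\|^2\le L_6+1/2$.
- The arc length of $\Theta_T$ is at most $2\sqrt{g_\infty}\,N$, and the $\theta_k$ are more than $2r$ apart.
- If $\theta_k$ is the location nearest to $\theta$ in the original parameter, then $\sum_{l\ne k}|\langle\phi^{(i)}(\theta),\phi^{(j)}(\theta_l)\rangle|\le1/6$ for $i\le2$ and $j\le1$.

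For the last fact, note that replacing $\theta_k$ by $\theta$ at most halves the separation. In the notation of [4], the sum is therefore at most $\eta H_\infty^{(2)}(r)+(s-1)\mathcal V_T\le H_\infty^{(2)}(r)\le1/6$.

Take $q=\sum_k(\alpha_k\phi(\theta_k)+\alpha_k'\phi'(\theta_k))$. Since $\langle\phi,\phi'\rangle=0$, the matrix of the interpolation system is within $1/3$ of the identity in the $\ell_\infty$ operator norm. The system thus has a unique solution, with coefficients bounded by $3/2$. This gives $\|q\|^2=\sum_k(\alpha_kx_k+\alpha_k'x_k')\le3s$, as well as the bounds on $\eta_q$ and $\eta_q''$.

For the data $(v,0)$, [4, Lemma 8.1] states that $|\eta_p|\le1-C_N|\theta-\theta_k|^2$ on $I_k$, and that $|\eta_p|\le1-C_F$ outside $\bigcup_kI_k$. The constants $C_N,C_F>0$ depend only on $(F,r)$. This is (8).

**Settings (B) and (C).** Let $J$ be the interval of Assumption 3.1. Choose $G$ with $G(0)=1$ whose Fourier transform is smooth, even, non-negative and compactly supported in $J\cup(-J)$. Then $G$ is an even Schwartz function, $G''(0)<0$, and $|G|<1$ away from $0$. Hence $|G(u)|\le1-c_G\min(1,u^2)$ for some $c_G>0$. Set $G_1=G'/G''(0)$.

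Let $\epsilon\in(0,1/2)$. For $\Sigma>2$ large enough, depending only on $G$ and $\epsilon$, every $\theta$ with nearest location $\theta_k$ satisfies
$$
\sum_{l\ne k}\big(|G^{(i)}|+|G_1^{(i)}|\big)(\theta-\theta_l)\le\epsilon,\qquad i=0,1,2 .
$$
Consider $\eta=\sum_k(\alpha_kG+\alpha_k'G_1)(\cdot-\theta_k)$. The matrix of the interpolation system is within $\epsilon$ of the identity in the $\ell_\infty$ operator norm. The coefficients are therefore bounded by $2$ and lie within $2\epsilon$ of the data. Thus $|\eta|\vee|\eta''|\le C$ and $\|\eta\|^2\le\|\eta\|_\infty\|\eta\|_{L^1}\le Cs$. Define $q$ by $\hat q=\hat\eta/\hat h$ on $J\cup(-J)$ and $\hat q=0$ elsewhere. Then $\eta_q=h*q=\eta$ and $\|q\|\le C\sqrt s$.

For the data $(v,0)$, the function $\eta-v_kG(\cdot-\theta_k)$ vanishes at $\theta_k$ together with its derivative. On the interval of points nearest to $\theta_k$, this function and its second derivative are bounded by $C\epsilon$. So it is bounded there by $C\epsilon\min(1,|\theta-\theta_k|^2)$. Choosing $\epsilon$ with $C\epsilon\le c_G/2$ gives (8). ∎

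In setting (C), let $h_1$ be supported in $[-L,L]$. We increase $\Sigma$, if needed, so that $\Sigma>4L+4$.

Since $|\eta_p|\le1$ and $\eta_p(\theta_k)=v_k$, every $\mu$ satisfies
$$
d_\mu\ge\langle p,e_\mu\rangle\ge-A\sqrt s\,\|e_\mu\|. \tag{9}
$$

The next lemma corrects a realization of the noise into an approximate subgradient of the penalty, in the spirit of [16]. It needs only a one-sided bound near each location, and no regularity.

**Lemma 6.2.** *Let $m=c_0\kappa$ with $c_0=\min(1,r^2)/(6A^3)$, and let $Z:\Theta_T\to[-m,m]$. Suppose that for each $k$ there are $m_k\in[-m,m]$ and $\gamma_k\in[0,m]$ such that*
$$
v_k\big(Z(\theta_k+u)-Z(\theta_k)\big)\le m_ku+mu^2+\gamma_k\quad\text{whenever }\theta_k+u\in I_k .
$$
*Then, for every $\mu$,*
$$
\int Z\,d(\mu-\mu^\star)-\frac\kappa2d_\mu\le A\kappa\sqrt s\,\|e_\mu\|+\sum_k|\beta_k^\star|\gamma_k .
$$

*Proof.* Lemma 6.1, scaled by $2m$, gives $q$ with $\eta_q(\theta_k)=Z(\theta_k)+v_k\gamma_k$ and $\eta_q'(\theta_k)=v_km_k$. The function $W=Z-\eta_q$ satisfies $|W|\le3mA$ and $v_kW(\theta_k)=-\gamma_k$. On $I_k$, with $u=\theta-\theta_k$, Taylor's formula for $\eta_q$ gives $v_kW\le2mAu^2$.

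Set $\zeta=W+\frac\kappa2\eta_p$. On $I_k$ we have $v_k\eta_p\ge\max(1-Au^2,\,-1+u^2/A)\ge-1+A^{-2}$. Together with (8), this gives on $I_k$
$$
-\frac\kappa2+\frac\kappa{2A^2}-3mA\ \le\ v_k\zeta\ \le\ \frac\kappa2+\Big(2mA-\frac\kappa{2A}\Big)u^2 .
$$
Outside $\bigcup_kI_k$ we have $|\zeta|\le\frac\kappa2-\frac{\kappa r^2}{2A}+3mA$. By the choice of $c_0$, we get $|\zeta|\le\kappa/2$ on $\Theta_T$.

Since $v_k\zeta(\theta_k)=\kappa/2-\gamma_k$, it follows that
$$
\int\zeta\,d(\mu-\mu^\star)\le\frac\kappa2d_\mu+\sum_k|\beta_k^\star|\gamma_k .
$$
Finally, $\int(Z-\zeta)\,d(\mu-\mu^\star)=\langle q-\frac\kappa2p,e_\mu\rangle$ and $\|q-\frac\kappa2p\|\le A\kappa\sqrt s$. ∎

### 6.3. The noise near one location

**Lemma 6.3.** *Let $g\in H^2$, and let $\xi$ be a standard white noise on $L^2(\mathbb R)$. The process $Y(z)=\xi(g(z-\cdot))$ has a $\mathcal C^1$ version, and*
$$
\mathbb E\sup_{0<|u|\le1}u^{-2}\,|Y(u)-Y(0)-uY'(0)|<\infty .
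$$

*Proof.* A jointly measurable version of $z\mapsto\xi(g''(z-\cdot))$ is a.s. locally integrable. Integrating it twice gives a version of $Y$ whose derivative $Y'(z)=\xi(g'(z-\cdot))$ is absolutely continuous. The quantity
$$
Q(z)=\sup_{0<|u|\le1}u^{-2}\,|Y(z+u)-Y(z)-uY'(z)|
$$
is finite at each point where $Y'$ is differentiable. So a.s. it is finite for almost every $z$. By stationarity its law does not depend on $z$, and Fubini's theorem gives $Q(0)<\infty$ a.s. The Gaussian variables in the supremum have variance at most $\|g''\|^2/4$, so (G1) concludes. ∎

We next give the one-dimensional Alexandrov–Bakelman–Pucci estimate in the form we need.

**Lemma 6.4.** *Let $g\in\mathcal C^2([-2,2])$ with $|g|\le M$, where $M>0$. Let $\Gamma$ be the set of $z\in[-1,1]$ such that $|g'(z)|\le7M$ and*
$$
g(z+u)\le g(z)+g'(z)u+3Mu^2\quad\text{for all }|u|\le1 .
$$
*Then $\operatorname{Leb}(\Gamma)\int_{-1}^1(g''-6M)^2\ge4M^2$.*

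*Proof.* Let $|m|\le M$, and let $z$ maximize $g(t)-3Mt^2-mt$ on $[-2,2]$. This function is at least $-M$ at $0$, and is less than $-M$ for $|t|>1$. So $z\in[-1,1]$ and $g'(z)-6Mz=m$. Comparing the values at $z$ and at $z+u$ shows that $z\in\Gamma$.

The image of the closed set $\Gamma$ under $t\mapsto g'(t)-6Mt$ therefore contains $[-M,M]$. Hence $2M\le\int_\Gamma|g''-6M|$, and the Cauchy–Schwarz inequality concludes. ∎

Let $\pi_\rho(t)=\rho^{-2}(\rho-|t|)_+$. This is a probability density, and for locally integrable $g$,
$$
(\pi_\rho*g)''=\rho^{-2}\,\nabla_\rho^2g. \tag{10}
$$
In setting (C), let $\chi$ be the continuous function equal to $1$ on $[-L-1,L+1]$, equal to $0$ outside $[-L-2,L+2]$, and affine in between. The following lemma is the key step.

**Lemma 6.5.** *In setting (C), let $B$ be a two-sided Brownian motion with $B(0)=0$, and let $X(u)=\int\chi(t)h_1(u-t)\,dB(t)$. There are constants $M,c>0$ such that for every $\rho\in(0,1]$, the following two properties hold together with probability at least $c\,(1+D(\rho))^{-2}$.*

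1. *$|B|\le M$ on $[-L-2,L+2]$, and $|X|\le M$ on $\mathbb R$.*
2. *For some $m\in[-M,M]$ and all $|u|\le1$, we have $X(u)-X(0)\le mu+Mu^2+M\rho^{a/2}$.*

*Proof.* For $|z|\le1$, set $B_z=B(z+\cdot)-B(z)$ and
$$
X_z(u)=\int\chi(t-z)\,h_1(u+z-t)\,dB(t),\qquad Y(u)=\int h_1(u-t)\,dB(t).
$$
For each $z$, the pair $(B_z,X_z)$ has the law of $(B,X)$. The integrands are $a$-Hölder functions of $(u,z)$ with values in $L^2$. By Kolmogorov's criterion, we may take versions of $(u,z)\mapsto X_z(u)$ and of $Y$ that are locally $a/2$-Hölder. We have $X_z(u)=0$ for $|u|\ge2L+2$, and $X_z(u)=Y(z+u)$ for $|u|\le1$.

Choose $M_0$, which does not depend on $\rho$, such that with probability at least $3/4$:

- $|B|\le M_0$ on $[-L-3,L+3]$;
- $|X_z(u)|\le M_0$ for all $u\in\mathbb R$ and $|z|\le1$;
- on $[-3,3]$, both $|Y|$ and the $a/2$-Hölder constant of $Y$ are at most $M_0$.

On this event, $g=\pi_\rho*Y$ satisfies $|g|\le M_0$ and $|g-Y|\le M_0\rho^{a/2}$ on $[-2,2]$.

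By (10), $g$ is of class $\mathcal C^2$, and $g''(z)$ is centered with standard deviation $\rho^{-2}\|\nabla^2_\rho h_1\|\le D(\rho)+\|h_2''\|$. By Markov's inequality, $\int_{-1}^1(g''-6M_0)^2\le C(1+D(\rho))^2$ with probability at least $3/4$.

With probability at least $1/2$ both events occur. Lemma 6.4, applied with $M_0$, then gives a set $\Gamma$ of measure at least $c(1+D(\rho))^{-2}$. For $z\in\Gamma$ and $|u|\le1$,
$$
X_z(u)-X_z(0)=Y(z+u)-Y(z)\le g'(z)u+3M_0u^2+2M_0\rho^{a/2}.
$$
So for $z\in\Gamma$ the pair $(B_z,X_z)$ has both properties, with $M=7M_0$.

Let $P$ be the probability in the statement. By Fubini's theorem,
$$
2P=\mathbb E\operatorname{Leb}\{z\in[-1,1]:(B_z,X_z)\text{ has both properties}\}\ge\tfrac c2(1+D(\rho))^{-2}.\qquad∎
$$

### 6.4. Proof of Theorem 3.1

Define
$$
S=\sup_\mu\frac{\langle w,e_\mu\rangle-\frac\kappa2d_\mu}{\|e_\mu\|+\sqrt s}\ \ge0,\qquad\qquad\mathcal R^2=s\kappa^2+\sum_k\Lambda(|\beta_k^\star|). \tag{11}
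$$
By continuity, $S$ is the supremum of a countable Gaussian family with variances at most $1$. We first prove that
$$
\mathbb ES\le C\,\mathcal R. \tag{12}
$$
By (G2), it is enough to do so when $w$ is a standard white noise $\xi$. Set $Z(\theta)=\xi(\phi(\theta))$ and $m=c_0\kappa$.

**Step 1: settings (A) and (B).** Cover $\Theta_T$ by at most $C(N+1)$ subintervals of length at most $1$. Consider the supremum of $|Z|$ on each of them and, for each $k$, the two variables
$$
|Z'(\theta_k)|,\qquad\sup_{u\ne0,\ \theta_k+u\in I_k}u^{-2}\,|Z(\theta_k+u)-Z(\theta_k)-uZ'(\theta_k)| .
$$
These are at most $C(N+s)$ suprema of absolute values of centered Gaussian variables with bounded variances.

Each has expectation at most $C$. For the suprema of $|Z|$, this follows from the Hölder continuity of $\phi$ and Dudley's bound [13]. For the second-order quotients, it follows from Lemma 6.3 in setting (B). In setting (A), it follows from $\mathbb E\sup_{I_k}|Z''|\le\sup\|\phi''\|+2r\sup\|\phi'''\|$.

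Let $\mathcal E_0$ be the event that all these variables are at most $m/2$. If $C_1$ is large enough, then by (G1) and (6) each of them exceeds $m/2$ with probability at most $e^{-c\kappa^2}\le(e+N/s)^{-1}$. By (G3),
$$
\mathbb P(\mathcal E_0)\ge\Big(1-\frac1{e+N/s}\Big)^{C(N+s)}\ge e^{-C's}. \tag{13}
$$
On $\mathcal E_0$, Lemma 6.2 applies with $\gamma_k=0$ and gives $S\le A\kappa\sqrt s$. Since $\kappa\geq1$, (G1) yields (12).

**Step 2: setting (C).** The functions $\chi(\cdot-\theta_k)$ have disjoint supports. Set $\chi_0=(1-\sum_k\chi(\cdot-\theta_k)^2)^{1/2}$. Take a white noise $\xi_0$ and two-sided Brownian motions $B_1,\dots,B_s$, all independent. Then
$$
\xi(g)=\xi_0(\chi_0g)+\sum_kv_k\int\chi(t)\,g(\theta_k+t)\,dB_k(t)
$$
is a standard white noise. Let $X_k$ be the process associated with $B_k$ in Lemma 6.5. We have
$$
Z=Z_0+U+\sum_kv_kX_k(\cdot-\theta_k),
$$
where
$$
Z_0(\theta)=\xi_0(\chi_0\phi(\theta)),\qquad U(\theta)=\sum_kv_k\int\chi(t)\,h_2(\theta-\theta_k-t)\,dB_k(t).
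$$

For $|\theta-\theta_k|\le1$, the function $\chi_0$ vanishes on the support of $h_1(\theta-\cdot)$. So there $Z_0(\theta)=\xi_0(\chi_0h_2(\theta-\cdot))$. We have $h_2\in W^{3,1}\subset H^2$ and $0\le\chi_0\le1$. By (G2) and Lemma 6.3, the bounds on expectations in Step 1 hold for $Z_0$. Hence the event $\mathcal E_0$, now defined from $Z_0$, satisfies (13).

Let $\mathcal E_k$ be the event of Lemma 6.5 for $B_k$ and $\rho_k=(1+|\beta_k^\star|)^{-2/a}$. By independence, the event $\mathcal E=\bigcap_{k=0}^s\mathcal E_k$ satisfies
$$
\mathbb P(\mathcal E)\ge\exp\Big(-Cs-2\sum_k\Lambda(|\beta_k^\star|)\Big). \tag{14}
$$

We now work on $\mathcal E$. Integration by parts gives $U=h_2*F_1+h_2'*F_2$, with
$$
F_1=-\sum_kv_k(\chi'B_k)(\cdot-\theta_k),\qquad F_2=\sum_kv_k(\chi B_k)(\cdot-\theta_k).
$$
Both functions are bounded by $M$. So $|U|$, $|U'|$ and $|U''|$ are at most $M\|h_2\|_{W^{3,1}}$.

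Since $\Sigma>4L+4$, the functions $X_k(\cdot-\theta_k)$ have disjoint supports, and only the $k$-th can be non-zero on $I_k$. Take $C_1$ so large that $M(1+\|h_2\|_{W^{3,1}})\le m/2$. Adding the bounds on $Z_0$, $U$ and $X_k$, we see that $Z$ satisfies the hypotheses of Lemma 6.2 with
$$
\gamma_k=M\rho_k^{a/2}=\frac{M}{1+|\beta_k^\star|}.
$$
As $\sum_k|\beta_k^\star|\gamma_k\le Ms$, we get $S\le(A\kappa+M)\sqrt s$ on $\mathcal E$. Now (14) and (G1) yield (12).

**Step 3: conclusion.** We return to a general admissible noise. Since $K\ge s$, we have $\mathcal G(\hat\mu)\ge\mathcal G(\mu^\star)=0$. By (11),
$$
\tfrac12\|e\|^2+\tfrac\kappa2d\le S(\|e\|+\sqrt s)+\|f-f^\star\|\,\|e\| .
$$
By (9), $|d|\le d+2A\sqrt s\,\|e\|$. Therefore
$$
\tfrac12\|e\|^2+\tfrac\kappa2|d|\le\big(S+\|f-f^\star\|+A\kappa\sqrt s\big)\|e\|+S\sqrt s .
$$
This implies $\|e\|^2+\kappa|d|\le C(S^2+s\kappa^2+\|f-f^\star\|^2)$. By (12) and (G1), $S\le C\mathcal R+\sqrt{2x}$ with probability at least $1-e^{-x}$. This proves (7). ∎

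### 6.5. Proof of Theorem 4.1

For small $t>0$, set
$$
\nu_t=\frac{\delta_{\theta^\star+t}+\delta_{\theta^\star-t}-2\delta_{\theta^\star}}{t^2D(t)},\qquad g_t=\int\phi\,d\nu_t,
$$
so that $\|g_t\|=1$. Moving the signal in the direction $g_t$ splits the spike without changing the penalty. We use this in a local form of the noise barrier argument of Bellec [1].

Let $\mathcal G^*$ be the supremum of $\mathcal G$ over all finitely supported measures. Since $d_\mu\ge\langle\phi(\theta^\star),e_\mu\rangle\ge-\|e_\mu\|$, we have $0\le\mathcal G^*\le\frac12(\|w\|+\kappa)^2$ for every $b>0$. Moreover $\mathcal G(\hat\mu)\to\mathcal G^*$ as $K\to\infty$.

Let $b$ be so large that $\lambda=2/(b\,t^2D(t))\le1$, and set $\mu=(1-\lambda)\hat\mu+\lambda\mu^\star+\nu_t$. The measure $\lambda\mu^\star+\nu_t$ is non-negative with mass $\lambda b$. So $d_\mu\le(1-\lambda)d$, while $e_\mu=(1-\lambda)e+g_t$. Hence
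$$
\mathcal G^*\ge\mathcal G(\mu)\ge(1-\lambda)\mathcal G(\hat\mu)+\langle w,g_t\rangle-\|e\|-\tfrac12 .
$$
It follows that
$$
\liminf_{K\to\infty}\|e\|\ge\langle w,g_t\rangle-\tfrac12-\tfrac\lambda2(\|w\|+\kappa)^2 .
$$
We have $\lambda\to0$ as $b\to\infty$. By Fatou's lemma, for any small $t_1,\dots,t_J$,
$$
\liminf_{b\to\infty}\liminf_{K\to\infty}\mathbb P(\|e\|>R)\ge\mathbb P\Big(\max_{j\le J}\langle w,g_{t_j}\rangle>R+\tfrac12\Big). \tag{15}
$$

For $\psi\in\mathcal C_c^\infty$, moving the second difference onto $\psi$ gives $|\langle g_t,\psi\rangle|\le\|\psi''\|/D(t)$. Since $h\notin H^2$, we have $D(t)\to\infty$, so $g_t\to0$ weakly as $t\to0$. For any $J$, we can thus choose $t_1,\dots,t_J$ such that $|\langle g_{t_i},g_{t_j}\rangle|\le1/4$ for $i\ne j$.

For $n$ large, the projections of these vectors on the span of $\psi_1,\dots,\psi_n$ are at mutual distances at least $1$. Sudakov's inequality [13] then gives $\mathbb E\max_j\langle w,g_{t_j}\rangle\ge c\sqrt{\log J}$, with $c$ universal. By Gaussian concentration, the right side of (15) is at least $1-\exp\big(-\frac12(c\sqrt{\log J}-R-\frac12)_+^2\big)$. Let $n\to\infty$, and then $J\to\infty$. ∎

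### 6.6. Proof of Theorem 4.3

We take $C_2\ge\max(C_1,e^e)$, so that $b\ge e^e$ and $\ell\ge1$. The constants $c$ and $C$ below do not depend on $C_2$. Set
$$
E=(\mathbb E\|e\|^2)^{1/2},\qquad \bar{\mathcal R}^2=s(\kappa^2+\ell).
$$
In both cases $\Lambda(b)\le C\ell$. Integrating (7) gives $E\le C\bar{\mathcal R}$, which is the upper bound. By (12) and (G1), we also have $(\mathbb ES^2)^{1/2}\le C\bar{\mathcal R}$.

For $g\in W^{1,1}$, the separation gives $\sum_k|g(\theta_k-t)|\le\|g\|_{W^{1,1}}$ for all $t$. By the Cauchy–Schwarz inequality,
$$
\Big\|\sum_kx_k\,g(\theta_k-\cdot)\Big\|\le\|g\|_{W^{1,1}}\,\|x\|_{\ell_2}\qquad(x\in\mathbb R^s). \tag{16}
$$
The functions $h_1(\theta_k-\cdot)$ have disjoint supports. Applying (16) to $h_2$, we get $\|f^\star\|\le C\sqrt s\,b$.

**Step 1: the term $s\kappa^2$.** The map $t\mapsto\mathcal G(t\hat\mu)$ is maximal at $t=1$. Hence
$$
\kappa|\hat\mu|=\langle w-e,f^\star+e\rangle\le\langle w,f^\star\rangle+\langle w,e\rangle+\|f^\star\|\,\|e\| .
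$$
By (11), $\langle w,e\rangle\le S(\|e\|+\sqrt s)+\frac\kappa2(|\hat\mu|-sb)$. Thus
$$
\tfrac12\kappa sb\le\langle w,f^\star\rangle+S(\|e\|+\sqrt s)+\|f^\star\|\,\|e\| .
$$
Take expectations. Since $\kappa\le b$ and $\ell\le b^2$, we have $\bar{\mathcal R}\le\sqrt{2s}\,b$, and we obtain
$$
\sqrt s\,\kappa\le C(E+\sqrt s). \tag{17}
$$

**Step 2: weakly correlated directions.** In the first case, let $\bar D(u)=u^{\alpha-2}$. In the second, let $\bar D(u)=\sqrt{\log(e/u)}$ and $\alpha=1$. In both cases $D\asymp\bar D$, the function $\bar D$ decreases from $\infty$ to $1$ on $(0,1]$, and $u^{2-\alpha}\bar D(u)$ is non-decreasing.

Define $t_j$ by $\bar D(t_j)=4^j$, and set $J=\lfloor\log_4\bar D(b^{-1/2})\rfloor$. Then $J+1\asymp\ell$, and $t_j\ge b^{-1/2}$ for $j\le J$. For $k\le s$ and $1\le j\le J$, set
$$
\nu_{kj}=v_k\,\frac{\delta_{\theta_k+t_j}+\delta_{\theta_k-t_j}-2\delta_{\theta_k}}{t_j^2D(t_j)},\qquad g_{kj}=\int\phi\,d\nu_{kj}.
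$$
The $g_{kj}$ are unit vectors. We claim that for all real numbers $x_{kj}$,
$$
\Big\|\sum_{k,j}x_{kj}\,g_{kj}\Big\|^2\le C\sum_{k,j}x_{kj}^2 . \tag{18}
$$

First fix $k$ and $i<j$. Define $\rho\in(t_j,t_i)$ by $\bar D(\rho)=2^{i+j}$, and set $h_\rho=\pi_\rho*h$. The operators $\nabla_t^2$ and $\pi_\rho*$ are self-adjoint and commute. Therefore
$$
\langle\nabla^2_{t_i}h,\nabla^2_{t_j}h\rangle=\langle\nabla^2_{t_i}h,\nabla^2_{t_j}h_\rho\rangle+\langle\nabla^2_{t_i}(h-h_\rho),\nabla^2_{t_j}h\rangle .
$$
By (10), $\|\nabla^2_{t_j}h_\rho\|\le t_j^2\|h_\rho''\|=t_j^2D(\rho)$. Since $h_\rho-h=\frac12\int\pi_\rho(u)\nabla_u^2h\,du$, we also have $\|h-h_\rho\|\le C\rho^2\bar D(\rho)$. It follows that
$$
|\langle g_{ki},g_{kj}\rangle|\le C\,\frac{\bar D(\rho)}{\bar D(t_j)}+C\,\frac{\rho^2\bar D(\rho)}{t_i^2\bar D(t_i)}\le C\,2^{i-j}+C\,(\rho/t_i)^\alpha .
$$
As $u^2\bar D(u)$ is non-decreasing, $(\rho/t_i)^2\le\bar D(t_i)/\bar D(\rho)=2^{i-j}$. So $|\langle g_{ki},g_{kj}\rangle|\le C\,2^{-\alpha(j-i)/2}$. This proves (18) for a single $k$.

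Now write $g_{kj}=g^{(1)}_{kj}+g^{(2)}_{kj}$ according to $h=h_1+h_2$. The function $t_j^{-2}\nabla^2_{t_j}h_2=\pi_{t_j}*h_2''$ has $W^{1,1}$ norm at most $\|h_2\|_{W^{3,1}}$. By (16),
$$
\Big\|\sum_{k,j}x_{kj}\,g^{(2)}_{kj}\Big\|\le C\sum_j4^{-j}\Big(\sum_kx_{kj}^2\Big)^{1/2}\le C\Big(\sum_{k,j}x_{kj}^2\Big)^{1/2}.
$$
By difference, for each $k$ the family $(g^{(1)}_{kj})_j$ satisfies an inequality of the form (18). These families have disjoint supports for distinct $k$. This proves (18).

**Step 3: the term $s\ell$.** Let $x_{kj}=c_1\mathbf 1\{\langle w,g_{kj}\rangle\ge1\}$, where $c_1>0$ is a small constant. Let $n$ be the number of non-zero $x_{kj}$. Each $\langle w,g_{kj}\rangle$ is standard Gaussian, so $\mathbb En\ge csJ$.

The measure $\mu=\mu^\star+\sum_{k,j}x_{kj}\nu_{kj}$ is supported in $\Theta_T$. It has at most $s(1+2J)$ atoms, which is at most $K$ if $C_2$ is large. The mass moved away from $\theta_k$ is at most
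$$
2c_1\sum_{j\le J}\frac1{t_j^2D(t_j)}\le Cc_1b .
$$
For $c_1$ small this is at most $b$, so $d_\mu=0$. By (18), again for $c_1$ small,
$$
\mathcal G(\hat\mu)\ge\mathcal G(\mu)\ge c_1n-Cc_1^2n\ge c_1n/2 .
$$
On the other hand, (9) and (11) give $\mathcal G(\hat\mu)\le S(\|e\|+\sqrt s)+\frac12A\kappa\sqrt s\,\|e\|$. Taking expectations and using the Cauchy–Schwarz inequality, we get
$$
sJ\le C\,\bar{\mathcal R}\,(E+\sqrt s). \tag{19}
$$

By (17) and (19),
$$
\bar{\mathcal R}^2\le C(s\kappa^2+sJ)\le C\,\bar{\mathcal R}\,(E+\sqrt s).
$$
Since $\sqrt s\le\bar{\mathcal R}/C_2$, taking $C_2$ large gives $E\ge c\,\bar{\mathcal R}$. ∎

## References

[1] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[2] P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46 (2018).

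[3] C. Boyer, Y. De Castro and J. Salmon. Adapting to unknown noise level in sparse deconvolution. *Inf. Inference* 6 (2017).

[4] C. Butucea, J.-F. Delmas, A. Dutfoy and C. Hardy. Off-the-grid prediction and testing for linear combination of translated features. arXiv:2212.01169.

[5] C. Butucea, J.-F. Delmas, A. Dutfoy and C. Hardy. Off-the-grid learning of mixtures from a continuous dictionary. arXiv:2207.00171.

[6] L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations.* American Mathematical Society, 1995.

[7] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67 (2014).

[8] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12 (2012).

[9] Y. De Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395 (2012).

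[10] Y. De Castro, R. Gribonval and N. Jouvin. Effective regions and kernels in continuous sparse regularisation, with application to sketched mixtures. Preprint, 2025.

[11] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15 (2015).

[12] A. Guntuboyina, D. Lieu, S. Chatterjee and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48 (2020).

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[14] F. Ortelli and S. van de Geer. Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49 (2021).

[15] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[16] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16 (2016).

[17] C. Poon, N. Keriven and G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.* 23 (2023).

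[18] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48 (2014).

[19] G. Tang, B. N. Bhaskar and B. Recht. Near minimax line spectral estimation. *IEEE Trans. Inform. Theory* 61 (2015).
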